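# Relaxation Methods for the MaxFS Problem with a Random Matrix and an Arbitrary Right-Hand Side

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the maximum feasible subsystem problem, MaxFS, in the form that admits mandatory constraints:

> Given $m$ inequalities $Ax\ge b$ in $n$ variables and a nonempty polyhedron $P\subseteq\mathbb R^n$, find a point $x\in P$ for which the number $\nu(x)$ of violated inequalities is smallest.

We write $k^*$ for the minimum. The problem arises in the diagnosis of linear programs, discriminant analysis, broadcast planning and protein modeling, see [1]. Its worst-case theory is discouraging. For every $\varepsilon>0$ it is NP-hard to distinguish $k^*\le\varepsilon m$ from $k^*\ge(1/2-\varepsilon)m$ [14]. The minimum can be approximated within a factor $n+1$ [2], but not within any constant unless P = NP [2, 3].

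Computational experience points the other way. Amaldi, Belotti and Hauser [1] found very large feasible subsystems in instances with up to a quarter of a million inequalities, using a randomized thermal version of the relaxation method. They proved that with logarithmic cooling it reaches an optimum almost surely. Their time bound is far from polynomial, and they observed that much faster schedules work well. This raises the question of when a relaxation method is guaranteed to come close to the optimum in polynomial time.

For *equations* there is a well-known answer. If $A$ is a tall Gaussian matrix, linear programming solves the problem for every right-hand side for which $k^*/m$ is small [6], and so do Kaczmarz-type methods [15]. That theory uses the fact that all uncorrupted equations are tight at the solution. Inequalities have arbitrary slacks, and the right-hand side can switch off any set of rows.

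For inequalities, the closest results concern agnostic learning of halfspaces, where the rows are random and their orientations adversarial, but the right-hand side is constant. Up to an additive error, constant ratios are known for homogeneous halfspaces under isotropic log-concave distributions [4]; see [21] for affine halfspaces. For the hypercube, a polynomial error bound [7] was recently improved to a nearly linear one [18]. Diakonikolas, Kane and Ma [11, Section 7.5] obtain polylogarithmic ratios from the first two moments of a log-concave distribution restricted to a fraction of its mass. We know of no comparable guarantee for arbitrary right-hand sides.

We show that a random matrix suffices. Let $A$ have independent, centered, unit-variance subgaussian entries, for example Gaussians or random signs. With probability at least $1-e^{-n}$, simultaneously for **every** $b$, **every** $P$ and **every** orientation of the inequalities, a deterministic polynomial-time relaxation method finds $x\in P$ with

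$$\nu(x)\le C\Big(n+k^*\log\frac{em}{k^*}\Big).\tag{1.1}$$

Here $C$ depends only on the subgaussian constant. When $k^*\ge n$, the ratio thus drops from $n+1$ to $O(\log(em/n))$. The reason is that $\nu$ is nearly quasiconvex: any convex combination of points that violate at most $k$ inequalities violates $O(n+k\log(em/k))$. Both facts follow from a theorem that holds for every matrix and involves a condition number of $A$ alone.

The method is described in Section 2 and analyzed in Section 3. Unlike that of [1], it weights inequalities by their normals and requires matrix inversions. Since (1.1) is void when $k^*$ is a large fraction of $m$, Section 4 gives a thermal method with geometric cooling for that case. For Gaussian matrices with $m\ge n^{C(\varepsilon)}$ and $P=\mathbb R^n$, it achieves $\nu(x)\le k^*+\varepsilon m$ for every $b$, in polynomial time for fixed $\varepsilon$. Section 5 shows that the quasiconvexity bound is tight for random signs. It also shows that the term $n$ in (1.1) is needed, when mandatory constraints are allowed, unless NP = RP, and that the logarithm is needed if a planted sparse vector problem is hard.

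## 2 Damped relaxation methods

We denote the rows of $A$ by $a_i$, viewed as column vectors, and the submatrix with row set $S$ by $A_S$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

Let $V$ be the set of inequalities violated by the current point $x$. A block relaxation method moves along a combination

$$g=\sum_{i\in V}w_ia_i,\qquad w_i>0.\tag{2.1}$$

Each $i\in V$ that is satisfied by an optimal solution $x^*$ has $a_i\cdot(x^*-x)>0$. So $g$ points towards $x^*$ unless the remaining rows, at most $k^*$ of them, outweigh all the others.

With equal weights this can happen even for a Gaussian matrix. Let $P$ fix all variables but $x_1$ at zero. Take the $N$ rows with the smallest $|a_{i1}|$ and make each of them say $x_1\ge1$. Their coefficients add up to about $N^2/m$. They are therefore outweighed by $k=O(N^2/m)$ rows with $|a_{i1}|\ge1$ that say $x_1\le0$. If all other rows are switched off, minimizing the sum of the violations leaves on the order of $\sqrt{km}$ inequalities violated, where $k$ would do.

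The trouble comes from a direction in which the violated normals are thin, so that a few rows dominate. We will damp those rows. Fix an integer $k\ge1$, a threshold $\Lambda>0$ and a radius $R>0$. Put $v=\min_{i\in V}(b_i-a_i\cdot x)$, $\delta=v^2/R^2$ and $p=\lceil\log_2 2n\rceil$, and define

$$\Sigma=\delta I+\sum_{i\in V}w_i^2a_ia_i^T,\qquad M=\Sigma^{-1}\big(I+(\Sigma/\Lambda)^p\big)^{-1},\qquad \tau_i=w_i^2\,a_i^TMa_i.\tag{2.2}$$

With $\Sigma^{-1}$ in place of $M$, the *scores* $\tau_i$ would be ordinary leverage scores. Removing or reweighting rows of high leverage is an established device [5, 9]. Those scores add up to about $n$, however, and would give a ratio of order $n$. The second factor of $M$ cuts off the eigenvalues above $\Lambda$, so our scores add up to roughly the number of thin directions. For a random matrix this number is logarithmic, however a sufficiently large set of rows is selected.

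The *damping rule* starts with all weights equal to 1 and repeats the following, recomputing (2.2) each time:

- if some $i\in V$ has $w_i<1$ and $\tau_i<1/(80k)$, double $w_i$;
- otherwise, if some $i\in V$ has $\tau_i>1/(16k)$, halve $w_i$;
- otherwise, stop.

A row is called *damped* if $w_i<1$.

## 3 Approximation guarantees for nearly feasible systems

To make the running time independent of conditioning, we take the steps (2.1) in the changing metric of the ellipsoid method, as Cohen [8] did for noisy perceptrons. We assume $A\ne0$ and $k^*\ge1$, since the case $k^*=0$ is linear programming.

**Algorithm 1.** Intersect $P$ with a box of polynomial encoding length that contains an optimal solution, and let $R$ be a rational upper bound on its diameter. For each $k\in\{1,\dots,m\}$ and each power of two $\Lambda$ between $16\max_i\|a_i\|^2$ and $32m\max_i\|a_i\|^2$, run the ellipsoid method, treating each iterate $x$ as follows:

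i) if $x\notin P$, cut with a violated constraint of $P$;

ii) if $x\in P$ and $\nu(x)\le k$, end the run with $x$;

iii) otherwise apply the damping rule. If at most $k$ rows of $V$ remain undamped, end the run with $x$. If more remain, cut with $\{y:g\cdot(y-x)>0\}$.

Runs that exceed the polynomial time bound of the ellipsoid method are abandoned. Return the best point of $P$ found in any run.

The analysis has two parts. If $\Lambda$ is large compared with the contribution of any $k$ rows, the cut in iii) keeps every point of $P$ that violates at most $k$ inequalities. If large sets of rows have few thin directions, few rows get damped, so a run can end only when $V$ is small.

The following condition number balances the two requirements. For $1\le k\le s\le m$, let $\lambda_k=\max_{|K|=k}\|A_K\|^2$. Let $d_k(s)$ be the largest number of eigenvalues below $64\lambda_k$ of any matrix $A_S^TA_S$ with $|S|=s$. Define

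$$N_k(A)=\min\Big\{m,\ \min_{k\le s\le m}\big[s+80k\,(d_k(s)+1)\big]\Big\}.\tag{3.1}$$

This number does not depend on $b$ or $P$. It is unchanged when rows change sign and does not increase when rows are deleted. Since $d_k(s)\le n$, it is always $O(nk)$.

**Theorem 2.** *For every matrix $A\neq0$ and every right-hand side $b$:*

*i) for $1\le k\le m$, each point in the convex hull of $\{y:\nu(y)\le k\}$ violates at most $N_k(A)$ inequalities;*

*ii) for rational $A,b,P$ with $k^*\ge1$, Algorithm 1 runs in deterministic polynomial time and returns $x\in P$ with $\nu(x)\le N_{k^*}(A)$.*

Call a random vector $a\in\mathbb R^n$ *$\kappa$-regular* if, for every $n\times d$ matrix $U$ with orthonormal columns,

$$\mathbb E\exp\big((\|U^Ta\|-\sqrt d)^2/\kappa^2\big)\le2.\tag{3.2}$$

A vector with independent, centered, unit-variance subgaussian entries is $\kappa$-regular, with $\kappa$ depending only on the subgaussian constant [19, Theorem 2.1].

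**Theorem 3.** *Let the $m\times n$ matrix $G$ have independent $\kappa$-regular rows. With probability at least $1-e^{-n}$, the following holds for every $r\ge0$ and every $A$ obtained from $G$ by adding a perturbation of norm at most 1, appending $r$ arbitrary columns, and reversing or deleting any rows. Once the appended block is scaled to norm at most 1,*

$$N_k(A)\le C\Big(n+k\Big(r+\log\frac{em}{k}\Big)\Big)\quad\text{for all }k,$$

*where $C$ depends only on $\kappa$.*

With $r=0$ the two theorems give (1.1). The perturbation allows real entries to be rounded to multiples of $1/m$ when $m\ge n$. Scaling the appended columns is a change of variables, so $r$ known columns with adversarial entries add only $O(r)$ to the ratio.

The proofs rest on three lemmas. The first shows that the damping rule is fast and damps few rows.

**Lemma 4.** *The damping rule stops after at most $320kn\log(1+\Lambda/\delta)$ changes. If $\Lambda\le32\lambda_k$ and $|V|>N_k(A)$, then more than $k$ rows of $V$ are undamped when it stops.*

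*Proof.* Let $f(\lambda)=-\frac1p\log(1+(\Lambda/\lambda)^p)$. Its derivative $f'(\lambda)=1/[\lambda(1+(\lambda/\Lambda)^p)]$ is positive and decreasing. Hence $\operatorname{tr}f(\Sigma)$ is a concave function of $\Sigma\succ0$ with gradient $M$. With $\alpha=1/(32k)$, consider

$$\Psi=\operatorname{tr}f(\Sigma)-\alpha\sum_{i\in V}\log w_i^2.$$

By concavity, multiplying $w_i^2$ by $q$ changes $\Psi$ by at most $(q-1)\tau_i-\alpha\log q$. A halving has $q=1/4$ and $\tau_i>2\alpha$. A doubling has $q=4$ and $\tau_i<2\alpha/5$. In both cases $\Psi$ falls by at least $\alpha/10$. Initially $\Psi\le0$, and since all $w_i\le1$ we always have $\Psi\ge nf(\delta)\ge-n\log(1+\Lambda/\delta)$. This proves the first claim.

For the second, note that $N_k(A)<m$. Let $s$ attain the inner minimum in (3.1), and put $d=d_k(s)$ and $D=80k(d+1)$. Then $|V|\ge s+D+1$.

Consider a moment at which at most $D+1$ rows are damped and no doubling is possible. Some set $S\subseteq V$ of $s$ rows is undamped, so $\Sigma\succeq A_S^TA_S$. Thus $\Sigma$ has at most $d$ eigenvalues below $2\Lambda\le64\lambda_k$, and

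$$\sum_{i\in V}\tau_i\le\operatorname{tr}(M\Sigma)=\operatorname{tr}\big(I+(\Sigma/\Lambda)^p\big)^{-1}\le d+n2^{-p}\le d+1.$$

Each damped row has $\tau_i\ge1/(80k)$, so in fact at most $D$ rows are damped.

A halving occurs only when no doubling is possible, and it damps at most one new row. A doubling damps none. By induction, at most $D+1$ rows are ever damped, and at most $D$ are damped at the end. This leaves at least $s+1>k$ undamped rows. □

The second lemma shows that the damped direction points towards all good solutions at once.

**Lemma 5.** *Let $\Lambda\ge16\lambda_k$, and suppose that the damping rule stops with more than $k$ undamped rows. Let $\nu(y)\le k$ and $\|y-x\|\le R$, and put $z_i=w_i\,a_i\cdot(y-x)$ for $i\in V$. Then*

$$g\cdot(y-x)\ge\tfrac13\|z\|_1>0.$$

*Proof.* Write $u=y-x$. Some undamped row $i\in V$ is satisfied by $y$, and for this row $z_i\ge b_i-a_i\cdot x\ge v$. Therefore $z\ne0$, and

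$$u^T\Sigma u=\|z\|^2+\delta\|u\|^2\le\|z\|^2+v^2\le2\|z\|^2.\tag{3.3}$$

For $\lambda=\theta\Lambda>0$ we have $1/\lambda-f'(\lambda)=\Lambda^{-1}\theta^{p-1}/(1+\theta^p)\le\Lambda^{-1}$. Thus $\Sigma^{-1}\preceq M+\Lambda^{-1}I$.

Let $T$ index the $k$ entries of $z$ of largest absolute value, and let $B$ be the matrix with rows $w_ia_i$, $i\in T$. Then

$$\|B\Sigma^{-1}B^T\|\le\operatorname{tr}(BMB^T)+\frac{\|B\|^2}{\Lambda}\le\sum_{i\in T}\tau_i+\frac{\lambda_k}{\Lambda}\le\frac18.$$

By (3.3), the number $h=\|z_T\|=\|Bu\|$ satisfies $h^2\le\frac18u^T\Sigma u\le\frac14\|z\|^2$.

We finish with an argument familiar from $\ell_1$ decoding [6]. The entries of $z$ outside $T$ are at most $h/\sqrt k$ in absolute value, so

$$3h^2\le\|z\|^2-h^2\le\|z\|_1\,h/\sqrt k.$$

An entry $z_i$ can be negative only if $y$ violates row $i$. The negative entries therefore have total absolute value at most $\sqrt k\,h\le\|z\|_1/3$. Hence $g\cdot u=\sum_iz_i\ge\|z\|_1/3$. □

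Randomness enters only through the third lemma.

**Lemma 6.** *Let $G$ be as in Theorem 3. With probability at least $1-e^{-n}$, for every nonempty row set $S$, of size $s$, and every $n\times d$ matrix $U$ with orthonormal columns, $1\le d\le n$,*

$$\big|\|G_SU\|_F-\sqrt{sd}\big|\le\tfrac17\sqrt{sd}+3\kappa\sqrt{nd+s\log(em/s)}.\tag{3.4}$$

*Proof.* Let $G_i$ denote the rows of $G$, and put $\Delta^2=5\kappa^2(nd+s\log(em/s))$. For fixed $S$ and $U$, the triangle inequality bounds the square of the left side of (3.4) by $\sum_{i\in S}(\|U^TG_i\|-\sqrt d)^2$. By (3.2) and Markov's inequality, this exceeds $\Delta^2$ with probability at most $2^se^{-\Delta^2/\kappa^2}$.

The set of matrices $U$ contains a $1/8$-net in operator norm of size at most $17^{nd}$, and there are at most $(em/s)^s$ sets $S$. So the deviation is at most $\Delta$ for all $S$ and all net points, except with probability

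$$\sum_{s,d\ge1}(2e^{-4})^s(17e^{-5})^{nd}\le e^{-n}.$$

Let $\mu$ be the maximum of $\|G_SU\|_F$ over all $U$ with $d$ orthonormal columns. By the singular value decomposition, every $n\times d$ matrix of norm at most 1 is a convex combination of such $U$. Hence $\|G_SX\|_F\le\mu\|X\|$ for all $X$, and moving to the nearest net point changes $\|G_SU\|_F$ by at most $\mu/8$. It follows that $\mu\le\frac87(\sqrt{sd}+\Delta)$. The deviation is therefore at most $\Delta+\mu/8\le\frac17\sqrt{sd}+\frac87\Delta$ for every $U$. □

*Proof.* (Theorem 2) i) Suppose that $x$ is a convex combination of points $y_1,\dots,y_q$ with $\nu(y_j)\le k$, and that $\nu(x)>N_k(A)$. Apply the damping rule with $\Lambda=16\lambda_k$ and $R>\max_j\|y_j-x\|$. Lemmas 4 and 5 give $g\cdot(y_j-x)>0$ for all $j$, which is impossible.

ii) We use the ellipsoid method in the form of [13, Theorem 6.4.1]. Given a separation oracle for a nonempty rational polyhedron $Q$, and a bound on the encoding length of its defining inequalities, it finds a point of $Q$ in oracle-polynomial time.

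The treatment of one iterate takes polynomial time. Indeed, Lemma 4 bounds the number of changes, the weights are powers of two with exponents bounded by that number, and (2.2) involves only rational arithmetic.

Since $\max_i\|a_i\|^2\le\lambda_k\le m\max_i\|a_i\|^2$, some run has $k=k^*$ and $16\lambda_k\le\Lambda\le32\lambda_k$. Let $Q$ be the set of points of $P$ that satisfy all inequalities satisfied by a fixed optimal solution in the box. By Lemma 5, every cut made in this run separates the iterate from $Q$. So within the polynomial time bound, either the ellipsoid method delivers a point of $Q$, or the run ends in step ii) or iii). In the first two cases the point is optimal. In the last, Lemma 4 gives $\nu(x)\le N_{k^*}(A)$. □

*Proof.* (Theorem 3) Assume (3.4). We may ignore reversals and deletions, so that $\|A-[G\ \,0]\|\le2$. Put $L=\log(em/k)$. The case $d=1$ of (3.4) gives $\lambda_k\le C_1(n+kL)$, with $C_1$ depending only on $\kappa$.

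Take $s=\lceil C_2(n+kL)\rceil$, where $C_2\ge\max\{1,200\kappa^2\}$ is large enough that $\frac12\sqrt s-2\ge8\sqrt{\lambda_k}$. If $s>m$, the bound $N_k(A)\le m$ suffices. Otherwise let $d=\lceil200\kappa^2L\rceil$. If $d\le n$, then for every $S$ of size $s$ and every $U$ with $d$ orthonormal columns,

$$\|G_SU\|_F\ge\big(1-\tfrac17-\tfrac3{10}\big)\sqrt{sd}>\tfrac12\sqrt{sd}.$$

Thus fewer than $d$ singular values of $G_S$ are at most $\frac12\sqrt s$. This is trivially true if $d>n$ as well. A perturbation of norm 2 moves each singular value by at most 2, so $d_k(s)\le d+r$. Substituting in (3.1) completes the proof. □

Theorem 2 also gives a guarantee that can be computed from the matrix. Let $\chi(A)$ be the least number such that

$$\frac1m\sum_{i=1}^m(a_i^TXa_i-\operatorname{tr}X)^2\le\chi(A)^2\|X\|_F^2\quad\text{for all symmetric }X.$$

It is the norm of an explicit linear map. It is at most $\sqrt2$, for example, if the rows form a 4-wise independent family of sign vectors.

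**Corollary 7.** *Every $A\ne0$ satisfies $N_k(A)\le210\,(k+\chi(A)\sqrt{km})$.*

*Proof.* Write $\chi=\chi(A)$. The Cauchy–Schwarz inequality gives $\|A_S^TA_S-sI\|_F\le\chi\sqrt{sm}$ whenever $|S|=s$. In particular $\lambda_k\le k+\chi\sqrt{km}$. Take $s=\lceil128(k+\chi\sqrt{km})\rceil$, which we may assume is at most $m$. An eigenvalue of $A_S^TA_S$ below $64\lambda_k$ differs from $s$ by at least $s/2$. So $d_k(s)\le4\chi^2m/s\le\chi\sqrt{m/k}/32$, and (3.1) gives the claim. □

For well-conditioned matrices the ellipsoid method can be replaced by plain steps of geometrically decreasing length, as in [12]. Take $k=k^*$ and $16\lambda_k\le\Lambda\le32\lambda_k$, and let $s$ attain the inner minimum in (3.1). Suppose that $\|A_Su\|\ge\sigma\|u\|$ for all $u$ and all $|S|=s$, where $\sigma>0$. As long as $\nu(x)>N_k(A)$, at least $s$ rows are undamped. By Lemma 5, the cosine between $g$ and $x^*-x$ is then at least $\gamma=\sigma/(3\sqrt m\|A\|)\le1/3$.

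Let $t_j=R(1-\gamma^2)^{j/2}$. At iteration $j$, step a length $\gamma t_j$ along $g$ and project onto $P$. If the distance to $x^*$ was $\varrho\le t_j$, its square becomes at most $\varrho^2-2\gamma^2t_j\varrho+\gamma^2t_j^2\le t_{j+1}^2$. So the iterates converge linearly to $x^*$ until one of them violates at most $N_k(A)$ inequalities.

## 4 A thermal approximation scheme for tall systems

We now allow any degree of infeasibility and take $P=\mathbb R^n$. Say that $A$ *matches $D$ moments* if, for every monomial of even degree at most $D$, its average over the rows is within $n^{-D}$ of its standard Gaussian expectation. This property ignores the orientation of the rows, and for fixed $D$ it can be checked in polynomial time. By Chebyshev's inequality and a union bound, a Gaussian matrix with $m\ge n^{3D+1}$, rounded to multiples of $1/m$, has it with probability $1-O_D(1/n)$.

Since $b$ is arbitrary, we know neither where the optimum lies nor at what scale $\nu$ varies around it. Cooling finds both. Fix a rational $\varepsilon\in(0,1)$ and put

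$$J=\lceil4/\varepsilon\rceil,\qquad\gamma=1/(8J),\qquad\rho=\gamma\varepsilon^2/128.$$

To a radius $R$ we attach the temperature $t=\rho R$ and the functions

$$F(x)=\frac1m\sum_i\min\Big\{1,\frac{(a_i\cdot x-b_i)_+}{t}\Big\},\qquad H(x)=\frac1m\sum_i\min\Big\{1,\Big(2-\frac{|a_i\cdot x-b_i|}{t}\Big)_+\Big\}.$$

The first is a smoothed objective, and the second measures the fraction of nearly tight inequalities. They satisfy

$$F(x)\le1-\nu(x)/m\le F(x)+H(x).\tag{4.1}$$

If $H(x^*)$ is small, it is enough to maximize $F$. If it is large, the nearly tight inequalities locate $x^*$ more precisely, and we can cool further. Below, "bounded" means bounded in terms of $\varepsilon$.

**Algorithm 8.** Let $\mathcal L$ be an integer, polynomial in the input length, such that some optimal $x^*$ has norm and denominators at most $2^{\mathcal L}$. Start with $R=2^{\mathcal L}$ and the single *center* $0$. While $R\ge2^{-2\mathcal L-1}$, do the following.

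i) For each center $c$, use Lemma 10 below to find a subspace $U$ of bounded dimension such that $F$ and $H$ each differ by at most $\varepsilon/4$ at any two points $x,y$ with $\|x-c\|=\|y-c\|\le R$ and $x-y\perp U$. Choose $0\ne e\perp U$. Generate a bounded number of *candidates* so that each point of $c+U+\mathbb Re$ within distance $R$ of $c$ is within $\varepsilon t/8$ of a candidate.

ii) Among the candidates of this round with $H\ge\varepsilon/2$, choose a maximal set with pairwise distances at least $\gamma R$. Its points replace the centers.

iii) Halve $R$.

Finally, round each coordinate of each center to the nearest fraction with denominator at most $2^{\mathcal L}$. Return the best of all candidates and rounded centers.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there are $D$ and $n_0$ such that, if $n\ge n_0$ and the rational matrix $A$ matches $D$ moments, then for every rational $b$ Algorithm 8 returns $x$ with $\nu(x)\le k^*+\frac32\varepsilon m$. Its running time is polynomial for fixed $\varepsilon$.*

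For $n<n_0$, enumeration solves MaxFS exactly in polynomial time. The proof needs two lemmas. The first adapts the dimension reduction by moment tensors of [10].

**Lemma 10.** *For all $L\ge1$ and $\eta\in(0,1)$ there are $D,q,n_0$ with the following property. Let $n\ge n_0$, let $A$ match $D$ moments, and let $\Phi(x)=\frac1m\sum_i\psi_i(a_i\cdot x)$, where the $\psi_i:\mathbb R\to[0,1]$ are $L$-Lipschitz, piecewise linear and given by rational data. Then one can compute in polynomial time a subspace $U$ of dimension at most $q$ such that $|\Phi(x)-\Phi(y)|\le\eta$ whenever $\|x\|=\|y\|\le1$ and $x-y\perp U$.*

*Proof.* Constants in this proof depend only on $L$ and $\eta$. Let $\ell$ be a large even integer and $D=2\ell$. By Jackson's theorem, $\psi_i$ can be approximated on $[-4\sqrt\ell,4\sqrt\ell]$ to within $O(L/\sqrt\ell)\le\eta/8$ by a polynomial $P_i(s)=\sum_{p\le\ell}c_{ip}s^p$. We may take it from a fixed finite set of rational polynomials.

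Outside that interval, the extremal property of the Chebyshev polynomials gives $|P_i(s)|\le2(s/(2\sqrt\ell))^\ell$. So for all $s$,

$$|\psi_i(s)-P_i(s)|\le\eta/8+3\big(s/(2\sqrt\ell)\big)^\ell.$$

For $\|x\|\le1$, the row average of $(a_i\cdot x/(2\sqrt\ell))^\ell$ is at most $2^{-\ell}+n^{\ell/2-D}$. Hence $\tilde\Phi(x)=\frac1m\sum_iP_i(a_i\cdot x)$ is within $\eta/4$ of $\Phi$ on the unit ball.

Define the symmetric Hermite tensors by $e^{a\cdot x-\|x\|^2/2}=\sum_j\langle\mathrm{He}_j(a),x^{\otimes j}\rangle/j!$. Multiplying by $e^{\|x\|^2/2}$ and comparing degrees expresses $(a\cdot x)^p$ through these tensors. This gives, with constants $\beta_{pj}$,

$$\tilde\Phi(x)=\sum_{j\le p\le\ell}\beta_{pj}\|x\|^{p-j}\langle T_{pj},x^{\otimes j}\rangle,\qquad T_{pj}=\frac1m\sum_ic_{ip}\,\mathrm{He}_j(a_i).$$

Let $X$ be a symmetric tensor of order $j$ with $\|X\|_F=1$. The polynomial $\langle\mathrm{He}_j(a),X\rangle^2$ is even, has Gaussian mean $j!$, and has coefficients of total absolute value $O(n^j)$. Its row average is therefore $O(1)$. By Cauchy–Schwarz, $\|T_{pj}\|_F=O(1)$.

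For $j\ge1$, view $T_{pj}$ as an $n\times n^{j-1}$ matrix, and put $W=\sum T_{pj}T_{pj}^T$. Then $W\succeq0$ and $\operatorname{tr}W=O(1)$. Fix a small rational $\eta'>0$ and start from $U=0$. As long as some $u\perp U$ has $u^TWu>\eta'\|u\|^2$, find a rational such $u$ by Gaussian elimination and add it to $U$. The added vectors are orthogonal, so there are at most $\operatorname{tr}W/\eta'$ of them.

For $x,y$ as in the statement, telescoping gives

$$|\langle T_{pj},x^{\otimes j}-y^{\otimes j}\rangle|\le j\|T_{pj}^T(x-y)\|\le2j\sqrt{\eta'}.$$

Since $\|x\|=\|y\|$, a small enough $\eta'$ yields $|\tilde\Phi(x)-\tilde\Phi(y)|\le\eta/2$. □

Step i) applies this lemma to $F$ and to $H$ in the variable $(x-c)/R$, with $L=1/\rho$ and $\eta=\varepsilon/4$, and takes the sum of the two subspaces. The second lemma is the packing argument that bounds list sizes in list-decodable regression [16].

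**Lemma 11.** *If $n\ge2$ and $A$ matches enough moments, depending on $\varepsilon$, then there are no $J$ points with $H\ge\varepsilon/2$ and pairwise distances at least $\gamma R$.*

*Proof.* Put $\beta=4\rho/\gamma=\varepsilon^2/32$. For large $D$, every unit vector $u$ has at most $\beta m$ rows with $|a_i\cdot u|\le\beta$. To see this, note that the symmetrized empirical law of $a_i\cdot u$ has its first $D$ moments within $2^{-D/2}$ of the Gaussian ones. A sequence of counterexamples with $D\to\infty$ would converge weakly to the Gaussian law, which gives $[-\beta,\beta]$ mass less than $\beta$.

A point with $H\ge\varepsilon/2$ has at least $\varepsilon m/2$ rows with $|a_i\cdot x-b_i|\le2t$. By the above, two points at distance at least $\gamma R$ share at most $\beta m$ of these rows. For $J$ such points, the union of the row sets would have size at least $\big(J\varepsilon/2-\binom J2\beta\big)m\ge(2-\frac{25}{64})m>m$. □

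*Proof.* (Theorem 9) There are $O(\mathcal L)$ rounds, each with fewer than $J$ centers by Lemma 11. The candidates around $c$ can be taken in $c+\frac{\varepsilon t}{16n}\mathbb Z^n$, so encoding lengths remain polynomial. This proves the time bound.

We claim that if some center $c$ has $\|x^*-c\|\le R$, then the round produces either a candidate of the required quality or a new center within $R/2$ of $x^*$.

Let $\mathcal S$ be the sphere obtained from $x^*$ by rotating the $U^\perp$-component of $x^*-c$ in all possible ways. On $\mathcal S$, both $F$ and $H$ are within $\varepsilon/4$ of their values at $x^*$. This sphere meets $c+U+\mathbb Re$, so some candidate $x$ lies within $\varepsilon t/8$ of it. Matching of second moments makes $F$ and $H$ Lipschitz with constant $2/t$. Their values at $x$ are thus within $\varepsilon/2$ of those at $x^*$.

If $H(x^*)<\varepsilon$, then (4.1) gives

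$$1-\nu(x)/m\ge F(x^*)-\varepsilon/2\ge1-k^*/m-3\varepsilon/2.$$

If $H(x^*)\ge\varepsilon$, then $H\ge\varepsilon/2$ at $x$ and on $\mathcal S$. Let $h$ be the radius of $\mathcal S$. For large $n_0$, the sphere contains a circle of radius $h$, and hence $J$ points at pairwise distances at least $4h/J$. Lemma 11 forces $h<J\gamma R/4=R/32$. So $\|x-x^*\|\le2h+\varepsilon t/8\le R/4$. By maximality, some new center is within $\gamma R$ of $x$, and therefore within $R/2$ of $x^*$. This proves the claim.

The hypothesis of the claim holds initially. If the first alternative never occurs, some final center is at distance less than $2^{-2\mathcal L-1}$ from $x^*$, and rounding recovers $x^*$ exactly. □

## 5 Some lower bounds

We now examine whether the bounds of Section 3 can be improved.

**Quasiconvexity.** For random signs, Theorems 2 and 3 and the bound $N_k=O(nk)$ give $O(n+k\min\{n,\log(em/k)\})$. This is the true order.

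**Proposition 12.** *Let $A$ be a random sign matrix with $m\ge\max\{2n,4k\}$, $k\ge1$, and let $d=\min\{n,\lfloor\frac12\log_2(m/k)\rfloor\}$. With probability $1-o(1)$ as $n\to\infty$, there is a $b$ for which some point in the convex hull of $\{y:\nu(y)\le k\}$ violates $\max\{n,kd\}$ inequalities.*

*Proof.* Fix $d$ linearly independent sign patterns on the first $d$ coordinates. Each occurs in at least $\sqrt{mk}\ge2k$ rows in expectation. By Chebyshev's inequality, with high probability each occurs in a group of $k$ rows. Choose $y_j$, supported on these coordinates, with $a_i\cdot y_j=-1$ on group $j$ and $a_i\cdot y_j=0$ on the other groups. Let $b_i=0$ on the groups, and let $b_i$ be very negative elsewhere. Each $y_j$ violates $k$ inequalities, and their mean violates $kd$.

With high probability $A$ also has rank $n$. The same construction on all coordinates, with $n$ independent rows as singleton groups, gives $n$. □

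**The additive term.** With mandatory constraints, no polynomial-time method can avoid a term of order $n$.

**Proposition 13.** *Unless NP = RP, there is no constant $C$ and polynomial-time algorithm that, for at least half of all $2n\times n$ sign matrices and all $b$ and $P$, finds $x\in P$ with $\nu(x)\le n/3+Ck^*\log(em/k^*)$.*

*Proof.* Let $By\ge c$ be a system of $n$ inequalities from the gap problem of [14] stated in Section 1. Draw $A$. With high probability it has an invertible submatrix $A_I$. Let $P$ be the subspace $\{x:A_Ix\in\operatorname{range}B\}$, intersected with a box that contains $A_I^{-1}By^*$ for some optimal $y^*$. Put $b_I=c$, and choose the other $b_i$ so that their inequalities hold on the whole box.

The two problems have the same optimum. For small $\varepsilon$, we have $n/3+C\varepsilon n\log(2e/\varepsilon)<(1/2-\varepsilon)n$. The algorithm would therefore solve the gap problem with one-sided error. □

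**The logarithm.** Here we need an average-case assumption. Let $N=\lceil n^{3/2}\rceil$, $\theta=1/\log n$ and $\sigma=1/n$. One is given $N$ independent vectors in $\mathbb R^{n+1}$. In the *null* case they are standard Gaussian. In the *planted* case, their component along a hidden, uniformly random unit vector $u$ is replaced by $\sqrt{1-\sigma^2}\,\zeta+\sigma\xi$. Here $\xi$ is standard Gaussian, and $\zeta$ equals $\pm\theta^{-1/2}$ with probability $\theta/2$ each and $0$ otherwise.

Our hypothesis is that no randomized polynomial-time test distinguishes the two cases with advantage $1/3$ for all large $n$. It is unproved. The parameters lie well inside the regime $n\theta\gg\sqrt N$ in which Mao and Wein [17] show that low-degree polynomials fail to detect a planted sparse vector. The noise is included because lattice methods solve the noiseless discrete problem [20].

**Proposition 14.** *Under this hypothesis, there is no constant $C$ and polynomial-time algorithm that, with probability at least $1/2$ over a rounded Gaussian matrix with $m=n^5$ rows, finds for every $b$ a point with $\nu(x)\le Cn+\frac1{100}k^*\log m$. This holds even for $P=\mathbb R^n$.*

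*Proof.* Mark each of $m$ rows independently with probability $\mu=N/(2m)$. With high probability, the number $N'$ of marked rows lies in $[N/3,N]$. Fill the marked rows with the given vectors and the others with fresh Gaussian vectors. Round to multiples of $1/m$, and call the result $[A\ \,h]$. Set $b_i=-h_i-1$ on marked rows and $b_i=-n^3$ elsewhere.

In the null case, $a_i\cdot x$ is symmetric and independent of $h_i$. So each $x$ violates a marked row with probability at least $\mathbb P[\xi<-1]-o(1)>0.15$. Since $N'/n\to\infty$, the Vapnik–Chervonenkis inequality gives $k^*>N'/7$ with high probability.

In the planted case, with high probability $|u_{n+1}|\ge n^{-2/3}$, all $|\xi_i|\le\log n$, and all $\|a_i\|\le n$. The point $(u_1,\dots,u_n)/u_{n+1}$ then satisfies every unmarked row and every marked row with $\zeta_i=0$. Hence $k^*\le2\theta N'$ with high probability.

It remains to check that $A$ looks Gaussian in the planted case. Given $u$, a planted vector has a density $\varphi$ relative to the Gaussian law, and maximizing the ratio of Gaussian densities gives $\varphi\le\sigma^{-1}e^{1/(2\theta)}=n^{3/2}$. Up to the negligible event $N'>N$, the rows before rounding are independent with relative density $1+\mu(\varphi-1)$. The relative entropy of the whole matrix is at most $m\mu^2\,\mathbb E\varphi^2\le m\mu^2n^{3/2}=O(n^{-1/2})$. By Pinsker's inequality, $A$ is within $o(1)$ of a rounded Gaussian matrix in total variation.

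In the planted case the algorithm would therefore find, with probability at least $1/2-o(1)$, a point that violates at most $Cn+N'/10<N'/7$ inequalities. In the null case, with high probability no such point exists. □

Two features of the setting of [1] remain outside these results. Theorem 3 gives little for very sparse rows, such as those of the broadcasting instances, because their regularity constant is large. We also do not know whether (1.1) can be achieved by updates as cheap as those of the original thermal method.
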